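\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfC}{\mathbf C}
\newcommand{\bx}{\mathbf x}
\newcommand{\mcB}{\mathcal B}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcN}{\mathcal N}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcU}{\mathcal U}
\newcommand{\ett}{\mathbf 1}

\begin{document}

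\title{Equilibria in Path-Dependent Games between a Controller\\ and Several Stoppers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a finite-horizon nonzero-sum game in which one player controls a path-dependent, possibly degenerate, Lipschitz SDE and each of $N$ other players may end the game. The rewards depend on who stops, grow polynomially and are uniformly continuous on bounded sets. We give two sharp criteria for the existence, for all $\eps>0$, of $\eps$-Nash equilibria with randomized stopping.

Say that one stopper preempts another if, at time zero, he would rather stop himself than have the other stop. When the rewards for simultaneous stops are arbitrary, $\eps$-equilibria always exist for $N\le2$. For $N\ge3$, the preemption relation guarantees existence if and only if nobody preempts, or somebody preempts without being preempted. No ordering of the rewards is needed after time zero.

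Suppose instead that ties are decided by rank, and within a rank by a lottery in which each new entrant lowers the chances of all the others. Then existence holds in every game if and only if all ranks have at most two members, except possibly for one rank of three that satisfies an explicit balance condition. In particular, strict priority guarantees existence for every $N$, while the fair lottery does so exactly for $N\le3$.
\end{abstract}

\section{Introduction}
We consider a game with $N+1$ players. Player $0$, the controller, steers the system
\begin{align}\label{eq:sde}
X^u_t=x_0+\int_0^t a(s,X^u,u_s)ds+\int_0^t\sigma(s,X^u,u_s)dW_s,\qquad t\in[0,T],
\end{align}
by means of a progressively measurable process $u$ with values in a compact set $U$. The players in $\mcN:=\{1,\dots,N\}$ are stoppers. When stopper $j$ picks the time $\tau_j\in[0,T]\cup\{\infty\}$, the game ends at $\theta:=T\wedge\min_j\tau_j$, and $S:=\{j:\tau_j=\theta\}$ is the (possibly empty) set of those who ended it. Player $i\in\{0\}\cup\mcN$ wants to maximize
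\begin{align}\label{eq:J}
J^i(u,\tau):=\E\Big[\psi^i_S(\theta,X^u)+\int_0^\theta f^i(s,X^u,u_s)ds\Big].
\end{align}
The stoppers may randomize privately and may react to the control in a non-anticipative way. We call the game \emph{solvable} if it has an $\eps$-Nash equilibrium for every $\eps>0$.

With one stopper and opposite rewards, solvability is the existence of a value, which Perninge \cite{P1} represents as a nonlinear Snell envelope. With three stoppers, solvability can fail even if there is no controller and all rewards are constant \cite{LSV}. We identify what separates these two situations.

The first answer is that it suffices to look at time zero. Write $i\to j$, and say that $i$ \emph{preempts} $j$, if
\begin{align}\label{eq:arrow}
\psi^i_{\{i\}}(0,x_0)>\psi^i_{\{j\}}(0,x_0).
\end{align}
For continuous rewards, the game is solvable whenever this relation has no cycle, for any $N$ and however the rewards are ordered later on. More precisely, we determine all relations that guarantee solvability. When nobody preempts, the equilibrium is read off from $N$ uncoupled discrete-time nonlinear Snell envelopes,
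\begin{align*}
v^i_k=\psi^i_{\{i\}}(t_k,\cdot)\vee\Big(\min_{j\ne i}\psi^i_{\{j\}}(t_k,\cdot)\wedge\inf_u\E\Big[\int_{t_k}^{t_{k+1}}f^i\,ds+v^i_{k+1}\Big]\Big).
\end{align*}
The game is ended by the first stopper whose envelope meets his own stopping reward.

The second answer concerns games in which simultaneous stops are settled by a tie-breaking rule. Within a class that contains strict priority, the fair lottery and all weighted lotteries, we find exactly those rules under which every game is solvable.

\medskip

\textbf{Related literature} Zero-sum games between a controller and a stopper go back to \cite{MS}. Path-dependent versions are solved in \cite{KZ} for controlled drift, and in \cite{NZ,P1} for controlled volatility. We use the strong formulation and the non-anticipative stopping strategies of \cite{P1}. The nonzero-sum game with one stopper is treated in \cite{P2}. There the stopper follows the optimal rule of his own zero-sum game, and the control is modified so as to deter him from waiting. Our Section~\ref{sec:noarrow} extends that idea, which is a form of the threat construction for games of perfect information (see \cite{TR}).

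Without a controller, \eqref{eq:J} is a nonzero-sum Dynkin game. For two players, $\eps$-equilibria exist with deterministic rewards \cite{LSV} and with right-continuous random rewards \cite{LS}. Exact equilibria are obtained in \cite{HZ} for two players and in \cite{HH} for $N$ players, provided that stopping first is at no time better than being stopped by somebody else. Besides the three-player counterexample, \cite{LSV} contains existence results for special classes of deterministic $N$-player games, such as symmetric ones. Ending a preemption game at the moment when a player becomes indifferent between leading and following is the rent equalization of \cite{FT}. That the existence of equilibria can depend on how ties are shared is a theme of \cite{SZ}.

We also borrow from the discrete-time theory of quitting games. The cyclic profile in Section~\ref{sec:arrow} is a continuous-time version of the one in \cite{FTV} (see also \cite{AKRS}), and the matrix of single-stopper rewards plays a central role in \cite{SS} and in the recent paper \cite{SST}. Discrete-time equilibria do not in general carry over to our setting, where a player can stop between two dates.

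\medskip

\textbf{Contribution} For continuous rewards and a finite horizon, Theorem~\ref{thm:main} gives two necessary and sufficient conditions for guaranteed solvability, one on the preemption relation and one on the tie-breaking rule. To our knowledge, both are new for $N\ge3$ even without a controller. The first replaces the ordering at all times required in \cite{HH} by a condition at time zero, at the price of giving $\eps$-equilibria only. The second shows that the fair lottery restores existence for three stoppers, that any unequal weighting destroys it, and that no strictly monotone lottery works among four. All existence results allow a controller who acts on both the drift and a degenerate volatility. The equilibria rely on threats, and we do not claim that they are subgame perfect.

\medskip

\textbf{Outline} Section~\ref{sec:prel} fixes the model. Section~\ref{sec:main} states the main theorem and introduces the game obtained by freezing the rewards at time zero. The theorem is proved in Section~\ref{sec:proof}.

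\section{Preliminaries}\label{sec:prel}
\subsection{Probabilistic setup}
We work on a complete probability space that carries a $d$-dimensional Brownian motion $W$ and random variables $\zeta_1,\dots,\zeta_N$, uniform on $(0,1)$, all of them independent. The augmented filtration of $W$ is $(\mcF_t)$. The variable $\zeta_j$ is known only to stopper $j$.

\subsection{Notations}
\begin{itemize}
\item $\bfC^d$ is the space of continuous paths $\bx:[0,T]\to\R^d$, and $\|\bx\|_t:=\sup_{s\le t}|\bx(s)|$. The point $x_0$ is identified with a constant path. On $[0,T]\times\bfC^d$ we use the pseudo-metric
\[
\mathbf d[(t,\bx),(t',\bx')]:=|t-t'|+\|\bx(\cdot\wedge t)-\bx'(\cdot\wedge t')\|_T.
\]
\item $\mathfrak C_t$ is the set of functions on $\bfC^d$ that have polynomial growth and are uniformly continuous on bounded sets, both with respect to $\|\cdot\|_t$.
\item $\mcU$ is the set of $(\mcF_t)$-progressively measurable $U$-valued processes, and $\mcU^t$ is the set of controls on $[t,T]$ adapted to the increments of $W$ after $t$. For $u\in\mcU^t$, the process $X^{t,\bx;u}$ equals $\bx$ on $[0,t]$ and follows the dynamics \eqref{eq:sde} on $[t,T]$.
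\item $\mcT^j$ is the set of stopping times of $(\mcF_t\vee\sigma(\zeta_j))$ with values in $[0,T]\cup\{\infty\}$.
\item The \emph{preemption graph} $\Gamma$ is the directed graph on $\mcN$ with the arrows \eqref{eq:arrow}. A \emph{source} is a vertex that has an outgoing arrow and no incoming arrow.
\end{itemize}

\begin{defn}
A \emph{strategy} of stopper $j$ is a map $\tau_j:\mcU\to\mcT^j$ such that $\{\tau_j(u)\le s\}=\{\tau_j(\tilde u)\le s\}$ a.s.\ whenever $u=\tilde u$ a.e.\ on $[0,s]\times\Omega$. It is a \emph{feedback strategy} if $\tau_j(u)=\mathfrak t_j(X^u,\zeta_j)$ for a Borel map $\mathfrak t_j$ such that each $\mathfrak t_j(\cdot,\zeta)$ is a stopping time of the canonical filtration on $\bfC^d$.

A control $u^*$ and strategies $\tau^*=(\tau^*_j)_{j\in\mcN}$ form an \emph{$\eps$-equilibrium} if
\begin{align*}
J^0(u,\tau^*(u))&\le J^0(u^*,\tau^*(u^*))+\eps&&\text{for all }u\in\mcU,\\
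J^i\big(u^*,(\tau,\tau^*_{-i}(u^*))\big)&\le J^i(u^*,\tau^*(u^*))+\eps&&\text{for all }i\in\mcN,\ \tau\in\mcT^i.
\end{align*}
\end{defn}

\begin{defn}
A \emph{ranked lottery} $\pi$ consists of an ordered partition of $\mcN$ into \emph{ranks} and of a probability vector $\pi_S$ on each nonempty $S\subset\mcN$, with the following properties:
\begin{enumerate}[a)]
\item $\pi_S=\pi_{S\cap\mcB}$, where $\mcB$ is the highest rank that meets $S$;
\item $\pi_{S\cup\{i\}}(j)<\pi_S(j)$ whenever $j\in S$, $i\notin S$ and $S\cup\{i\}$ lies in one rank.
\end{enumerate}
A game \emph{has tie rule $\pi$} if $\psi^i_S=\sum_{j\in S}\pi_S(j)\psi^i_{\{j\}}$ for all $i$ and all $S\ne\emptyset$.

Put $p_{ij}:=\pi_{\{i,j\}}(i)$. A set $K$ of three stoppers of the same rank is \emph{balanced} if, for every enumeration $i,j,k$ of $K$,
\begin{align}\label{eq:bal}
p_{ij}p_{jk}p_{ki}=p_{ji}p_{kj}p_{ik}\qquad\text{and}\qquad p_{ji}\big(p_{jk}-\pi_K(j)\big)=p_{ij}\big(p_{ik}-\pi_K(i)\big).
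\end{align}
\end{defn}

\emph{Strict priority} is the case in which all ranks are singletons. A \emph{weighted lottery} has a single rank and $\pi_S(j)=w_j/\sum_{k\in S}w_k$ with positive weights. It is \emph{fair} if the weights are equal. Summing b) over $j$ shows that $\pi_S(i)>0$ for all $i\in S$ when $S$ lies in one rank.

\subsection{Assumptions}
By a game we always mean one that satisfies the next two assumptions.

\begin{ass}\label{ass:sde}
The set $U\subset\R^d$ is compact. The coefficients $a$ and $\sigma$, defined on $[0,T]\times\bfC^d\times U$ with values in $\R^d$ and $\R^{d\times d}$, are progressively measurable and continuous in $u$. They are Lipschitz continuous and of linear growth in $\bx$ with respect to $\|\cdot\|_t$, uniformly in $(t,u)$.
\end{ass}

\begin{ass}\label{ass:rew}
For $i\in\{0\}\cup\mcN$ and $S\subset\mcN$, the rewards $f^i$ and $\psi^i_S$ are progressively measurable and satisfy $|f^i(t,\bx,u)|+|\psi^i_S(t,\bx)|\le C(1+\|\bx\|_t^q)$ for some $C,q>0$. On bounded sets of paths, $f^i$ is uniformly continuous in $(\bx,u)$, uniformly in $t$, and $\psi^i_S$ is uniformly continuous with respect to $\mathbf d$.
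\end{ass}

These are essentially the conditions of \cite{P1}, except that the rewards are not allowed to jump.

\subsection{Preliminary estimates}
For $h>0$ and $u\in\mcU$, set
\begin{align*}
\Delta^u_h:=\max_{i,S}\ \sup_{0\le t-s\le h}\Big(|\psi^i_S(t,X^u)-\psi^i_S(s,X^u)|+\int_s^t|f^i(r,X^u,u_r)|dr\Big),\qquad\delta(h):=\sup_{u\in\mcU}\E[\Delta^u_h].
\end{align*}
For $t<t'$ and $\varphi\in\mathfrak C_{t'}$, set
\begin{align}\label{eq:step}
\mcE^i_{t,t'}\varphi(\bx):=\inf_{u\in\mcU^t}\E\Big[\int_t^{t'}f^i(s,X^{t,\bx;u},u_s)ds+\varphi(X^{t,\bx;u})\Big].
\end{align}

\begin{prop}\label{prop:est}
We have $\delta(h)\to0$ as $h\to0$, and $\mcE^i_{t,t'}\varphi\in\mathfrak C_t$. For every $u\in\mcU$,
\begin{align}\label{eq:cond}
\E\Big[\int_t^{t'}f^i(s,X^u,u_s)ds+\varphi(X^u)\,\Big|\,\mcF_t\Big]\ge\mcE^i_{t,t'}\varphi(X^u)\quad\text{a.s.}
\end{align}
For any $\eta>0$, the control $u$ can be changed on $[t,t')$ so that the two sides of \eqref{eq:cond} differ by at most $\eta$ a.s.
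\end{prop}

\begin{proof}
The Burkholder--Davis--Gundy and Gr\"onwall inequalities give, uniformly in the control and for all $p\ge2$,
\begin{gather*}
\E\|X^{t,\bx;u}\|_T^p\le C_p(1+\|\bx\|_t^p),\qquad\E\|X^{t,\bx;u}-X^{t,\bx';u}\|_T^2\le C\|\bx-\bx'\|_t^2,\\
\E|X^u_s-X^u_{s'}|^4\le C|s-s'|^2.
\end{gather*}
By Kolmogorov's criterion and Assumption~\ref{ass:rew}, $\Delta^u_h\to0$ in probability, uniformly in $u$. These variables are bounded in $L^2$, so $\delta(h)\to0$. The first two estimates also show that the expectations in \eqref{eq:step}, as functions of $\bx$, have a common polynomial bound and are uniformly equicontinuous on bounded sets. Hence their infimum belongs to $\mathfrak C_t$.

By the pseudo-Markov property \cite{CTT}, for almost every $\omega$ the left-hand side of \eqref{eq:cond} equals the expectation in \eqref{eq:step} at $\bx=X^u(\omega)$, for the control obtained from $u$ by fixing the Brownian path on $[0,t]$ at $W(\omega)$. This proves \eqref{eq:cond}.

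By equicontinuity and separability, there are a countable Borel partition $(O_l)$ of the paths on $[0,t]$ and controls $u^l\in\mcU^t$ such that $u^l$ is $\eta$-optimal in \eqref{eq:step} for all $\bx\in O_l$. Using $u^l$ on $\{X^u\in O_l\}$ gives the last claim.
\end{proof}

\section{Solvability of games with several stoppers}\label{sec:main}

\begin{thm}\label{thm:main}
Consider games that satisfy Assumptions~\ref{ass:sde} and \ref{ass:rew}.
\begin{enumerate}[(i)]
\item If $N\le2$, every game is solvable. If $N\ge3$ and $\Gamma$ is a directed graph on $\mcN$ without loops, then all games with preemption graph $\Gamma$ are solvable if and only if $\Gamma$ has no arrow or has a source.
\item Let $\pi$ be a ranked lottery. All games with tie rule $\pi$ are solvable if and only if every rank has at most two members, with the possible exception of a single rank that is a balanced triple.
\end{enumerate}
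When the conditions hold, the $\eps$-equilibria can be chosen with feedback strategies. When they fail, there is an unsolvable game with $f^i=0$ and constant rewards $\psi^i_S$, whatever the dynamics.
\end{thm}

\begin{cor}
\begin{enumerate}[a)]
\item Every game whose preemption graph has no directed cycle is solvable.
\item Under strict priority, every game is solvable, for any $N$.
\item Under the fair lottery, every game is solvable if and only if $N\le3$.
\item Under a weighted lottery that is not fair, every game is solvable if and only if $N\le2$.
\end{enumerate}
\end{cor}

\begin{proof}
An acyclic graph with an arrow has a source. For a weighted lottery, the first identity in \eqref{eq:bal} always holds. The second reduces to $w_j/(w_j+w_k)=w_i/(w_i+w_k)$, that is, to $w_i=w_j$.
\end{proof}

\begin{rem}
The two cases of the existence proof give different kinds of equilibria. If $\Gamma$ has no arrow, play goes on until a nonlinear Snell envelope meets its barrier. If $\Gamma$ has an arrow, our equilibria end the game at or just after time zero. For $N\ge3$, part (i) has no subgame perfect version: deterministic rewards may start without arrows and coincide, from time $T/2$ on, with the constant rewards of an unsolvable game.
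\end{rem}

\subsection{The frozen game}
For $i\in\mcN$ and $S\ne\emptyset$, put
\[
r^i_S:=\psi^i_S(0,x_0)-\psi^i_{\{i\}}(0,x_0),\qquad R_{ij}:=r^i_{\{j\}}.
\]
Thus $R_{ii}=0$, and $i\to j$ means that $R_{ij}<0$. In the \emph{frozen game}, the stoppers choose independent random times in $[0,1]\cup\{\infty\}$, and $i$ receives $r^i_S$ when $S$ stops first. We only use \emph{terminating} profiles, in which at least two stoppers choose a.s.\ finite times. Such a profile ends the game even after a unilateral deviation.

In the \emph{one-shot game}, stopper $j$ stops with probability $z_j$, independently of the others. The reward of $i$ is $r^i_S$, or zero if nobody stops. Let $G_i(z)$ be the derivative of his expected reward with respect to $z_i$. A \emph{sure solution} is a Nash equilibrium $z\in[0,1]^N$ of this game in which somebody stops surely:
\begin{align}\label{eq:sure}
\max_jz_j=1,\qquad G_i(z)\ge0\ \text{ if }z_i>0,\qquad G_i(z)\le0\ \text{ if }z_i<1.
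\end{align}

\begin{lem}\label{lem:suff}
\begin{enumerate}[a)]
\item If the frozen game has a terminating $\eta$-equilibrium for every $\eta>0$, then the original game is solvable with feedback strategies.
\item If $z$ is a sure solution with $z_i=1$ and $i\to j$ for some $i,j$, then the frozen game has a terminating equilibrium.
\end{enumerate}
\end{lem}

\begin{proof}
a) Generate the times of the frozen profile from the variables $\zeta_j$, multiply them by $h$, and take any control. After any unilateral deviation the game ends by time $h$. Replacing all rewards by their values at time zero therefore changes each expected reward by at most $\delta(h)$. The time chosen by a deviating stopper is independent of the times of the others, so it defines a deviation in the frozen game. Hence we have an $(\eta+2\delta(h))$-equilibrium.

b) Each $k$ stops at time zero with probability $z_k$. Otherwise $j$ stops at a uniform time in $(0,1)$, and the others never stop. For $k\ne i$, only the decision at time zero matters. If $i$ waits and nobody else stops at time zero, then he receives $0$ or $R_{ij}<0$. So no deviation yields more than it would in the one-shot game.
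\end{proof}

The next lemma goes in the opposite direction. In it, the stoppers in $D$ can secure the reward $1$ by never stopping, and the others can secure $0$ by stopping alone.

\begin{lem}\label{lem:nec}
Consider a solvable game with $f^i=0$ and constant rewards $\psi^i_S=r^i_S$ for all $S\subset\mcN$, where $r^i_{\{i\}}=0$. Suppose that $D\subset\mcN$ satisfies $r^l_S=1$ whenever $l\in D\setminus S$, and that for some $\mu\in[0,\infty)^N$,
\begin{align}\label{eq:infeas}
\sum_{i\in\mcN}\mu_i\big(r^i_S-\ett_D(i)\big)<0\qquad\text{for all }S\subset\mcN.
\end{align}
Then there is a sure solution in which every $l\in D$ has expected reward at least $1$.
\end{lem}

\begin{proof}
Take $\eps_n$-equilibria with $\eps_n\to0$, and let $\tau^n_j$ be the stopping times that are played in them. Since $\mcF_0$ is trivial, the events $\{\tau^n_j=0\}$, $j\in\mcN$, are independent. Along a subsequence, their probabilities converge to some $z\in[0,1]^N$. Let $A_n$ be the event that nobody stops at time zero, and let $S_n$ be the set that ends the game.

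A change of $\tau^n_i$ on $\{\tau^n_i>0\}$ to another positive time affects the outcome only on $A_n$. For $i\in D$, change it to $\infty$. For $i\notin D$, change it to a constant $s$ and let $s\downarrow0$, so that the probability of another stop in $(0,s]$ vanishes. In both cases the equilibrium property gives
\[
\E\big[(r^i_{S_n}-\ett_D(i))\ett_{A_n}\big]\ge-\eps_n.
\]
By \eqref{eq:infeas}, this forces $\Prob(A_n)\to0$. Hence $\max_jz_j=1$, and the equilibrium rewards converge to the one-shot rewards at $z$.

In the limit, the deviations $\tau=0$ and $\tau=s\downarrow0$ yield the one-shot rewards of stopping and of not stopping, respectively. Thus $z$ satisfies \eqref{eq:sure}. The deviation $\tau=\infty$ gives the claim about $D$.
\end{proof}

We now compute $G_i$ for a ranked lottery. Let $K$ lie in one rank, and let only the members of $K$ take part. Denote by $P_j(z)$ the probability that $j$ wins, given that he stops. It is affine in each variable and does not depend on $z_j$. Put $c_{ij}:=-\partial P_j/\partial z_i$ for $i\ne j$. By property b) of ranked lotteries, $c_{ij}>0$ on $[0,1]^K$. It depends on neither $z_i$ nor $z_j$, and $c_{ij}(0)=p_{ij}$. The expected reward of $i$ is $\sum_jR_{ij}z_jP_j(z)$, whose derivative with respect to $z_i$ is
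\begin{align}\label{eq:GK}
G^K_i(z)=-\sum_{j\in K\setminus\{i\}}R_{ij}\,z_j\,c_{ij}(z).
\end{align}
When all stoppers take part and $i$ belongs to the rank $\mcB$, we get
\begin{align}\label{eq:Grank}
G_i(z)=\alpha_\mcB(z)\big(G^\mcB_i(z)-\beta_i(z)\chi_i(z)\big).
\end{align}
Here $\alpha_\mcB$ is the probability that nobody of higher rank stops, $\beta_i$ is the probability that no other member of $\mcB$ stops, and $\chi_i$ is the expected reward of $i$ when only the lower ranks take part.

For $K=\{i,j,k\}$ we have $c_{ij}=(1-z_k)p_{ij}+z_k(p_{jk}-\pi_K(j))$. The second identity in \eqref{eq:bal} thus says that $c_{ij}/c_{ji}$ is constant. For a balanced triple we can therefore write
\begin{align}\label{eq:fact3}
c_{ij}=p_{ij}(1-b_kz_k),\qquad c_{ji}=p_{ji}(1-b_kz_k),\qquad\text{with }b_k<1.
\end{align}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Sufficiency follows from Propositions~\ref{prop:noarrow} and \ref{prop:arrow}, and necessity from Propositions~\ref{prop:graph} and \ref{prop:rule}.

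\subsection{Games that start without preemption}\label{sec:noarrow}

\begin{prop}\label{prop:noarrow}
If $\G amma$ has no arrow, then the game is solvable with feedback strategies.
\end{prop}

\begin{proof}
Fix $n\ge1$, and let $h:=T/(n+1)$ and $t_k:=kh$. Cell $k$ is $[t_k,t_{k+1})$ for $k<n$, and cell $n$ is $[t_n,T]$. If the game ends in cell $k$, we call
\[
\psi^i_S(t_k,X^u)+\int_0^{t_k}f^i(s,X^u,u_s)ds
\]
the \emph{rounded reward} of player $i$. It differs from the true reward by at most $\Delta^u_h$.

\medskip

\textbf{Step 1: The strategies.} For $i\in\mcN$, put $L^i_k:=\psi^i_{\{i\}}(t_k,\cdot)$ and $H^i_k:=\min_{j\ne i}\psi^i_{\{j\}}(t_k,\cdot)$, with $H^i_k=\infty$ if $N=1$. Define, backwards in $k$,
\begin{align*}
\tilde v^i_n:=\psi^i_\emptyset(t_n,\cdot),\qquad v^i_k:=L^i_k\vee(H^i_k\wedge\tilde v^i_k),\qquad\tilde v^i_{k-1}:=\mcE^i_{t_{k-1},t_k}v^i_k.
\end{align*}
By Proposition~\ref{prop:est}, $v^i_k\in\mathfrak C_{t_k}$. The definition gives
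\begin{align}\label{eq:alt}
v^i_k>L^i_k\ \Longrightarrow\ v^i_k=H^i_k\wedge\tilde v^i_k,\qquad\qquad v^i_k<H^i_k\ \Longrightarrow\ \tilde v^i_k\le v^i_k.
\end{align}
With $\min\emptyset=\infty$, define the following functions of the path:
\begin{itemize}
\item $\kappa:=\min\{k\le n:v^i_k=L^i_k\text{ for some }i\}$, and $\iota$ is the smallest $i$ with $v^i_\kappa=L^i_\kappa$;
\item $\kappa':=\min\{k:\kappa\le k\le n,\ H^\iota_k\le v^\iota_k\}$, and $\iota'\ne\iota$ is the smallest index that attains the minimum in $H^\iota_{\kappa'}$.
\end{itemize}
If $\kappa\le n$, stopper $\iota$ stops at $t_\kappa+\zeta_\iota h/2$. If $\kappa'\le n$, stopper $\iota'$ stops at $t_{\kappa'}+(1+\zeta_{\iota'})h/2$. Nobody else stops. These are feedback strategies. Whatever the control, either $\iota$ ends the game alone in cell $\kappa$, or $\kappa=\infty$ and nobody stops.

\medskip

\textbf{Step 2: The control.} Let $\hat u$ be $h$-optimal for the expected rounded reward of the controller against these strategies. We build $u^*$ cell by cell. On $\{\kappa>k\}$ it agrees with $\hat u$ in cell $k$. On $\{\kappa\le k,\ \iota=i\}$, for $k<n$, it is the control given by Proposition~\ref{prop:est} for $\mcE^i_{t_k,t_{k+1}}v^i_{k+1}$ and $\eta=h/n$. In cell $n$ it agrees with $\hat u$.

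The states under $u^*$ and $\hat u$ coincide up to $t_{\kappa\wedge n}$, so the two controls give the same rounded rewards. The controller therefore gains at most $h+2\delta(h)$ by deviating from $u^*$.

\medskip

\textbf{Step 3: The reward of a stopper.} Fix $i$ and drop it from the notation. Evaluate all functions at $X^{u^*}$, and write $\Delta:=\Delta^{u^*}_h$, $\bar\kappa:=\kappa\wedge n$ and
\[
M_k:=v_k+\int_0^{t_k}f^i(s,X^{u^*},u^*_s)ds,\qquad\mcG_k:=\mcF_{t_k}\vee\sigma(\zeta_i).
\]
By \eqref{eq:cond} and the first implication in \eqref{eq:alt}, $(M_{k\wedge\bar\kappa})$ is a $(\mcG_k)$-submartingale. Moreover,
\begin{align}\label{eq:order}
H_\kappa\ge L_\kappa-2\Delta\qquad\text{on }\{\kappa\le n\}.
\end{align}
For $\kappa=0$ this holds because $\Gamma$ has no arrow. For $\kappa>0$ it follows from $H_{\kappa-1}\ge v_{\kappa-1}>L_{\kappa-1}$. In other words, the game ends as soon as a motive for preemption appears.

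Let $\Xi$ be the rounded reward of $i$ when nobody deviates. Then
\begin{align}\label{eq:Xi}
\Xi\ge M_{\bar\kappa}-2\Delta.
\end{align}
Indeed, if $\kappa=\infty$, he receives $\tilde v_n\ge v_n$ at the end. If $\iota=i$, he receives $L_\kappa=v_\kappa$. If $\iota\ne i$, he receives at least $H_\kappa$, while $v_\kappa\le L_\kappa\vee H_\kappa\le H_\kappa+2\Delta$ by \eqref{eq:order}.

\medskip

\textbf{Step 4: Deviations of a stopper.} Let $i$ deviate to $\tau\in\mcT^i$, and let $\Xi'$ be his new rounded reward. Given $W$ and $\zeta_i$, the finite stopping times of the others have densities, so ties have probability zero. Let $\ell$ be the index of the cell that contains $\tau$, with $\ell=\infty$ if $\tau=\infty$. Then $(\ell+1)\wedge n$ is a $(\mcG_k)$-stopping time. Whenever $i$ ends the game in a cell $\ell<n$, the inequality $L_{\ell+1}\le v_{\ell+1}$ gives
\begin{align}\label{eq:early}
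\Xi'\le M_{\ell+1}+\Delta.
\end{align}
We split $\Omega$ into three events.

On $A_1:=\{\ell<\bar\kappa\}$, the bound \eqref{eq:early} applies. Since $A_1\in\mcG_{(\ell+1)\wedge\bar\kappa}$, optional sampling and \eqref{eq:Xi} yield
\[
\E[\Xi'\ett_{A_1}]\le\E[(M_{\bar\kappa}+\Delta)\ett_{A_1}]\le\E[(\Xi+3\Delta)\ett_{A_1}].
\]

Let $A_2$ be the event that $\ell\ge\bar\kappa$ and either $\kappa=\infty$ or $\iota\ne i$. On $A_2$, either the outcome is unchanged, or $i$ ends the game in cell $\bar\kappa$ and $\Xi'\le M_{\bar\kappa}$. Hence $\Xi'\le\Xi+2\Delta$ on $A_2$.

The remaining event is $A_3:=\{\kappa\le n,\ \iota=i,\ \ell\ge\kappa\}\in\mcG_\kappa$, on which $\Xi=M_\kappa$. Put $\nu:=(\ell+1)\wedge\kappa'\wedge n$. We claim that $\Xi'\le M_\nu+\Delta$ on $A_3$. If $\ell<\kappa'\wedge n$, this is \eqref{eq:early}. Otherwise the game ends in cell $\nu$, and $i$ receives one of three amounts: $L_\nu$ if he stops first, $H_{\kappa'}$ if $\iota'$ does, and $\tilde v_n$ if nobody stops. The last case requires $\kappa'=\infty$. Each amount is at most $v_\nu$, by the definition of $\kappa'$ and by \eqref{eq:alt}.

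On $A_3\cap\{\kappa\le k<\nu\}$, the second implication in \eqref{eq:alt} and the choice of $u^*$ give $\E[M_{k+1}\,|\,\mcG_k]\le M_k+h/n$. Consequently,
\[
\E[\Xi'\ett_{A_3}]\le\E[(\Xi+\Delta)\ett_{A_3}]+h.
\]

Adding the three bounds and undoing the rounding, we find that $i$ gains at most $h+5\delta(h)$. This tends to zero as $n\to\infty$.
\end{proof}

\subsection{Games that start with preemption}\label{sec:arrow}

\begin{prop}\label{prop:arrow}
Suppose that $\Gamma$ has an arrow. The game is solvable with feedback strategies in each of the following cases:
\begin{enumerate}[a)]
\item $\Gamma$ has a source;
\item $N=2$;
\item the tie rule is a ranked lottery that satisfies the condition in Theorem~\ref{thm:main}(ii).
\end{enumerate}
\end{prop}

\begin{proof}
In each case we apply Lemma~\ref{lem:suff}.

a) Let $i$ be a source and $i\to j$. In the frozen game, let $i$ stop uniformly on $(0,\frac12)$ and $j$ uniformly on $(\frac12,1)$, while the others never stop. A stopper $k\ne i$ receives $R_{ki}\ge0$, and can only exchange this for $0$. Stopper $i$ receives $0$, and can only exchange this for $R_{ij}<0$. This is a terminating equilibrium.

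b) By a), we may assume that $1\to2$ and $2\to1$. If $r^2_{\{1,2\}}\le R_{21}$, then $(1,0)$ is a sure solution. If $r^1_{\{1,2\}}\le R_{12}$, then $(0,1)$ is one. Otherwise $(1,1)$ is one.

c) The existence of terminating $\eta$-equilibria for all $\eta$ is preserved under limits of $R$, and under multiplication of its rows by positive numbers. Replacing zeros by small positive numbers, we may assume that all off-diagonal entries of $R$ are nonzero.

\medskip

\textbf{Step 1: Reduction to one rank.} Call a rank $\mcB$ \emph{decisive} if the one-shot game among its members has a sure solution in which some sure stopper has an outgoing arrow in $\Gamma$. Suppose that such a rank exists. Put $z_j=0$ in the lower ranks, and let the higher ranks play a Nash equilibrium of the finite game that remains. By \eqref{eq:Grank}, $G_j=0$ in the lower ranks and $G_i=\alpha_\mcB G^\mcB_i$ in $\mcB$. We obtain a sure solution to which Lemma~\ref{lem:suff} applies.

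\medskip

\textbf{Step 2: Decisive ranks.} Let $\mcB$ be a rank in which some member has an outgoing arrow in $\Gamma$. We use \eqref{eq:GK}.

If some such member $i$ has no incoming arrow from $\mcB$, then the $i$th unit vector is a sure solution, and $\mcB$ is decisive. If $|\mcB|\ge2$ and some $i$ preempts all other members of $\mcB$, then $G^\mcB_i\ge0$ everywhere. We then put $z_i=1$ and let the others play a Nash equilibrium, so $\mcB$ is again decisive.

Suppose that neither case occurs. Following incoming arrows backwards, we find a cycle in $\mcB$. Thus $\mcB$ is the balanced triple, and each of its members has at most one arrow into $\mcB$. If the cycle has length two, say $1\to2\to1$, then the third member has no incoming arrow from $\mcB$, and hence no outgoing arrow. In that case $(1,1,0)$ is a sure solution, and $\mcB$ is decisive.

There remains a cycle of length three. After relabelling and scaling the rows, we have $\mcB=\{1,2,3\}$ and, with indices modulo $3$,
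\begin{align}\label{eq:cyc3}
R_{i,i+1}=-\lambda_i<0,\qquad R_{i,i+2}=1.
\end{align}
The map $z_j\mapsto y_j:=(1-b_j)z_j/(1-b_jz_j)$ is an increasing bijection of $[0,1]$. By \eqref{eq:GK} and \eqref{eq:fact3}, $G^\mcB_i$ has the sign of
\[
\tilde\lambda_iy_{i+1}-y_{i+2},\qquad\text{where}\quad\tilde\lambda_i:=\lambda_i\,\frac{p_{i,i+1}(1-b_{i+2})}{p_{i,i+2}(1-b_{i+1})}.
\]
The first identity in \eqref{eq:bal} gives $\tilde\lambda_1\tilde\lambda_2\tilde\lambda_3=\lambda_1\lambda_2\lambda_3$. Assume that this product is at least $1$. If all $\tilde\lambda_i\ge1$, then $y=(1,1,1)$ gives a sure solution. Otherwise we can rotate the labels so that $\tilde\lambda_2\ge1>\tilde\lambda_3$. Then $y=(1,\tilde\lambda_3,1/\tilde\lambda_2)$ gives $G^\mcB_2=G^\mcB_3=0$ and $G^\mcB_1\ge0$. In both cases $\mcB$ is decisive.

\medskip

\textbf{Step 3: No rank is decisive.} By Step 2, and because there is at most one triple, we then have \eqref{eq:cyc3} with $\lambda_1\lambda_2\lambda_3<1$, and no stopper outside $\{1,2,3\}$ has an outgoing arrow. The numbers $q_1,q_2,q_3\in(0,1)$ defined by
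\[
q_{i+1}:=\frac{1-\lambda_1\lambda_2\lambda_3}{1+\lambda_i+\lambda_i\lambda_{i+1}}
\]
satisfy $1/q_{i+1}=1+\lambda_i/q_{i+2}$, that is,
\begin{align}\label{eq:indiff}
-\lambda_iq_{i+1}+(1-q_{i+1})q_{i+2}=0.
\end{align}
Split $(0,1)$ into $3m$ equal intervals, and assign them in turn to $1,2,3,1,2,3,\dots$ In each of his intervals, stopper $j$ stops with conditional probability $q_j$, at a uniformly distributed time. If he has not stopped in any of them, he stops at time $1$. The stoppers outside the triple never stop. This profile is terminating.

Let $F_i(s)$ be the expected reward that $i$ collects from stops of the others before time $s$. For $s<1$ this is his expected reward from stopping at $s$, since ties have probability zero and $R_{ii}=0$. Stopping at $1$ or never gives $F_i(1)+O(\varrho^m)$, where $\varrho:=1-\min_jq_j$.

Outside the triple, $F_i$ is nondecreasing. For $i$ in the triple, $F_i$ is constant on the intervals of $i$, decreases on those of $i+1$, and increases on those of $i+2$. By \eqref{eq:indiff}, each increase exactly offsets the preceding decrease. So $F_i$ is maximal on all the intervals of $i$, and $F_i(1)\ge\max F_i-O(\varrho^m)$. The profile is therefore an $O(\varrho^m)$-equilibrium.
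\end{proof}

\subsection{Unsolvable games with a given preemption graph}
All remaining constructions use one observation. Consider $n\ge3$ stoppers, labelled modulo $n$, and suppose that
\begin{align}\label{eq:pattern}
G_i(z)=\sum_{j\ne i}g_{ij}(z)z_j,\qquad g_{i,i+1}>0,\qquad g_{ij}<0\ \text{ for }j\ne i,i+1.
\end{align}

\begin{lem}\label{lem:support}
Under \eqref{eq:pattern}, every sure solution satisfies $z_i>0$, and hence $G_i(z)\ge0$, for all $i$.
\end{lem}

\begin{proof}
Otherwise $z_j>0=z_{j+1}$ for some $j$. Then $G_j(z)\ge0$ forces $z_k=0$ for all $k\ne j$. This gives $G_{j-1}(z)>0$, which contradicts $z_{j-1}<1$.
\end{proof}

\begin{prop}\label{prop:graph}
Let $N\ge3$, and let $\Gamma$ have an arrow but no source. Then some game with constant rewards and preemption graph $\Gamma$ is not solvable.
\end{prop}

\begin{proof}
Let $D$ be the set of isolated vertices and $K:=\mcN\setminus D$. Every vertex of $K$ has an incoming arrow. For $i\notin S$, put
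\[
r^i_S:=\begin{cases}1&\text{if }i\in D,\\0&\text{if }i\in K,\ S=\{j\}\text{ and }i\not\to j,\\-1&\text{otherwise.}\end{cases}
\]
Put $r^i_{\{i\}}:=0$. For $\eta>0$ and nonempty $S\not\ni i$, with indices modulo $N$, put
\[
r^i_{S\cup\{i\}}:=r^i_S+\eta\Big(\tfrac12\ett_S(i+1)-|S\setminus\{i+1\}|\Big).
\]
This game has preemption graph $\Gamma$.

We check \eqref{eq:infeas} with $\mu_i=1$ at $\eta=0$; it then holds for small $\eta$. All terms are nonpositive, so one negative term is enough. If $S=\emptyset$ or $|S|\ge3$, any $i\in K$ provides one. If $S=\{j\}$, take $i=j$ when $j\in D$, and some $i\to j$ when $j\in K$. If $|S|=2$, take $i\in K\setminus S$ if there is one. If there is none, then $K=S$ is a cycle of length two and any $i\in K$ will do.

If the game were solvable, Lemma~\ref{lem:nec} would give a sure solution $z$. Here
\[
G_i(z)=\eta\Big(\tfrac12z_{i+1}-\sum_{j\ne i,i+1}z_j\Big),\qquad\text{so that}\qquad\sum_iG_i(z)=\eta\big(\tfrac52-N\big)\sum_jz_j<0.
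\]
This contradicts Lemma~\ref{lem:support}.
\end{proof}

\subsection{Unsolvable games with a given tie rule}
In this subsection, we call a ranked lottery $\pi$ \emph{safe} if every game with tie rule $\pi$, $f^i=0$ and constant rewards is solvable.

\begin{lem}\label{lem:block}
Let $\pi$ be safe and let $K\subset\mcN$ be nonempty. Let $R$ be a $K\times K$ matrix with zero diagonal such that, for some $\mu\in[0,\infty)^K$,
\begin{align}\label{eq:muR}
\sum_{i\in K}\mu_iR_{ij}<0\qquad\text{for all }j\in K.
\end{align}
Let $\gamma\ge0$ satisfy $R_{ij}\ge-\gamma$ whenever $j$ has lower rank than $i$. Then there are a rank $\mcB$ and a point $z\in[0,1]^{K\cap\mcB}$ with
\begin{align}\label{eq:gsure}
\max_jz_j=1,\qquad G^{K\cap\mcB}_i(z)\ge-\gamma\ \text{ if }z_i>0,\qquad G^{K\cap\mcB}_i(z)\le0\ \text{ if }z_i<1.
\end{align}
In particular, if $K$ lies in one rank, then the one-shot game among its members has a sure solution.
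\end{lem}

\begin{proof}
Let $D:=\mcN\setminus K$. For $l\in D$, put $R_{ll}:=0$, $R_{lj}:=1$ for $j\ne l$, $R_{il}:=0$ for $i\in K$, and $\mu_l:=1$. If nobody stops, let the reward be $1$ in $D$ and $-1$ in $K$. Then \eqref{eq:infeas} holds for $S=\emptyset$ and for singletons, and hence for all $S$ by convexity. Lemma~\ref{lem:nec} gives a sure solution $z$ in which no member of $D$ wins with positive probability.

Let $\mcB$ be the highest rank that contains a sure stopper, so that $\alpha_\mcB(z)>0$. Every $l\in D$ of rank $\mcB$ or higher has $z_l=0$. Otherwise he would have a positive chance of winning on the event that only he and the sure stoppers stop. Thus the sure stoppers of $\mcB$ lie in $K$, and $G^\mcB_i=G^{K\cap\mcB}_i$ for $i\in K\cap\mcB$. For such $i$ we have $\chi_i\ge-\gamma$, and $\beta_i=0$ if $z_i<1$. Now \eqref{eq:gsure} follows from \eqref{eq:sure} and \eqref{eq:Grank}.
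\end{proof}

The next lemma turns safety into algebraic identities for the lottery.

\begin{lem}\label{lem:ident}
Let $\pi$ be safe and $n\in\{3,4\}$. Label any $n$ stoppers of one rank by $1,\dots,n$, in any order, with indices modulo $n$. Then
\begin{align}\label{eq:ident}
\prod_{i=1}^nc_{i,i+2}(z)=\prod_{i=1}^nc_{i,i+1}(z)\qquad\text{for all }z\in[0,1]^n\text{ with }z_1=1.
\end{align}
\end{lem}

\begin{proof}
Put $\rho_i:=c_{i,i+2}/c_{i,i+1}$ and $\Pi:=\prod_i\rho_i$. Choose $\Theta\ge1$ such that, for all labellings and all $z,z'\in[0,1]^n$,
\[
\rho_i(z)\le\Theta\rho_i(z'),\qquad|\log\rho_i(z)-\log\rho_i(z')|\le\Theta\max_j|z_j-z'_j|.
\]
Let $\delta_0:=(2n\Theta^{n+1})^{-1}$. We show that $\Pi\le1$ on $O:=\{1\}\times(0,\delta_0)^{n-1}$.

This is enough. Over all labellings with the same first stopper, each ordered pair occurs equally often as $(i,i+1)$ and as $(i,i+2)$. The corresponding functions $\Pi$ therefore have product $1$, so each of them equals $1$ on $O$. As both sides of \eqref{eq:ident} are polynomials, the identity extends to the face $z_1=1$.

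\medskip

\textbf{Step 1: A cyclic matrix.} Suppose that $\Pi(z^*)>1$ for some $z^*\in O$. The numbers $\lambda^*_i:=z^*_{i+2}\rho_i(z^*)/z^*_{i+1}$ have product $\Pi(z^*)$. Put $\lambda_i:=\lambda^*_i$ for $i\ne1$, and choose $\lambda_1<\lambda^*_1$ so that $\bar\lambda:=(\prod_i\lambda_i)^{1/n}>1$. Define
\[
R_{i,i+1}:=-\lambda_i,\qquad R_{i,i+2}:=1,\qquad\text{and, if }n=4,\quad R_{i,i+3}:=\eta>0.
\]
The cyclic recursion $\mu_i=\bar\lambda\mu_{i-1}/\lambda_i$ has a positive solution. For $j=i+1$, the sum in \eqref{eq:muR} equals $(1-\bar\lambda)\mu_{i-1}+O(\eta)$, which is negative for small $\eta$.

By Lemma~\ref{lem:block} there is a sure solution, and Lemma~\ref{lem:support} applies to it. If $n=4$, we let $\eta\to0$ and take a limit point. In both cases we obtain $z\in[0,1]^n$ with $\max_jz_j=1$ and
\begin{align}\label{eq:sys}
z_{i+2}\rho_i(z)\le\lambda_iz_{i+1}\quad\text{for all }i,\qquad\text{with equality if }z_i<1.
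\end{align}

\medskip

\textbf{Step 2: The system \eqref{eq:sys} has no such solution.} Put $y_j:=z_j/z^*_j$. By \eqref{eq:sys}, $y_{i+2}\le\Theta y_{i+1}$ for all $i$. Hence all $y_j$ are positive, and $y_j\le\Theta^ny_1\le\Theta^n$. For $j\ne1$ this gives $z_j\le\delta_0\Theta^n<1$. So $z_1=y_1=1$, and equality holds in \eqref{eq:sys} for $i\ne1$:
\[
\log y_{i+2}-\log y_{i+1}=\log\rho_i(z^*)-\log\rho_i(z),\qquad i=2,\dots,n.
\]
These $n-1$ relations link every index to the index $1$. Moreover, $|z_j-z^*_j|\le\delta_0|y_j-1|\le\delta_0\Theta^n|\log y_j|$ for all $j$. It follows that
\[
\max_j|\log y_j|\le n\Theta^{n+1}\delta_0\max_j|\log y_j|=\tfrac12\max_j|\log y_j|.
\]
Thus $z=z^*$. But $z^*$ violates \eqref{eq:sys} for $i=1$, because $\lambda_1<\lambda^*_1$.
\end{proof}

\begin{prop}\label{prop:rule}
If $\pi$ is safe, then no rank has more than three members, every rank with three members is balanced, and there is at most one such rank.
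\end{prop}

\begin{proof}
\textbf{Step 1: Any three stoppers of one rank are balanced.} By Lemma~\ref{lem:ident} with $n=3$,
\[
\frac{c_{12}}{c_{21}}(z_3)\cdot\frac{c_{23}}{c_{32}}(z_1)\cdot\frac{c_{31}}{c_{13}}(z_2)=1\qquad\text{whenever }\max_jz_j=1.
\]
The three factors depend on different variables, so each of them is constant. This is the second identity in \eqref{eq:bal}. The constants are $p_{12}/p_{21}$, $p_{23}/p_{32}$ and $p_{31}/p_{13}$, which gives the first.

\medskip

\textbf{Step 2: No rank contains four stoppers.} Suppose that $1,2,3,4$ have the same rank. Put $Q_{ij}:=c_{ij}c_{ji}$ and
\[
A_2:=Q_{12}Q_{34},\qquad A_3:=Q_{13}Q_{24},\qquad A_4:=Q_{14}Q_{23}.
\]
Multiplying \eqref{eq:ident} for the orders $(1,2,3,4)$ and $(1,4,3,2)$ gives $A_3^2=A_2A_4$ on the face $z_1=1$. Likewise $A_2^2=A_3A_4$ there. Hence $A_2=A_3$ on that face, that is,
\begin{align}\label{eq:QQ}
Q_{12}(z_3,z_4)\,Q_{34}(1,z_2)=Q_{13}(z_2,z_4)\,Q_{24}(1,z_3).
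\end{align}
Fixing $z_2$, we see that $Q_{12}$ is a polynomial in $z_3$ times a polynomial in $z_4$. By unique factorization, the same holds for its divisor $c_{12}$, which is affine in each variable. Since the labelling is arbitrary,
\[
c_{ij}=p_{ij}\prod_{k\ne i,j}(1-b^{ij}_kz_k)\qquad\text{for all }i\ne j,
\]
where $b^{ij}_k<1$ because $c_{ij}>0$. Setting the fourth variable to zero and using Step 1, we get $b^{ij}_k=b^{ji}_k$. The dependence on $z_3$ in \eqref{eq:QQ} then gives $b^{12}_3=b^{24}_3$. By relabelling, $b^{ij}_k=b_k$ does not depend on the pair $i,j$.

Somebody wins exactly when somebody stops, so
\[
\sum_{j=1}^4z_jP_j(z)=1-\prod_{j=1}^4(1-z_j).
\]
Differentiating with respect to $z_1$ and $z_2$ yields
\[
c_{12}+c_{21}+z_3\,\frac{\partial c_{13}}{\partial z_2}+z_4\,\frac{\partial c_{14}}{\partial z_2}=(1-z_3)(1-z_4).
\]
With $e_3:=p_{13}b_2$ and $e_4:=p_{14}b_2$, and since $p_{12}+p_{21}=1$, this reads
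\[
(1-b_3z_3)(1-b_4z_4)-e_3z_3(1-b_4z_4)-e_4z_4(1-b_3z_3)=(1-z_3)(1-z_4).
\]
The linear terms give $e_3=1-b_3$ and $e_4=1-b_4$. The coefficient of $z_3z_4$ then gives $(1-b_3)(1-b_4)=0$. This contradicts $b_3,b_4<1$.

\medskip

\textbf{Step 3: There are not two ranks with three members.} Suppose that there are, and let $K$ be their union. Within each of them, define $R$ by \eqref{eq:cyc3} with all $\lambda_i=\lambda$, where $0<\lambda<1$ is smaller than all values of the ratios $c_{i,i+2}/c_{i,i+1}$. By Lemma~\ref{lem:support}, a sure solution within either rank would satisfy $0<z_{i+2}<z_{i+1}$ for all $i$, which is impossible. By compactness, there is a $\gamma>0$ for which \eqref{eq:gsure} has no solution in either rank.

For $i$ in the higher rank and $j$ in the lower one, put $R_{ij}:=-\gamma$, $R_{ji}:=-1/\gamma$, $\mu_i:=1$ and $\mu_j:=\gamma$. The sum in \eqref{eq:muR} equals $-2-\lambda$ for a column of the higher rank and $-\gamma(2+\lambda)$ for a column of the lower one. This contradicts Lemma~\ref{lem:block}.
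\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We end with an explicit unsolvable game for the fair lottery, whose verification does not use Lemma~\ref{lem:ident}.

\begin{exa}
Let $N=4$, let ties be decided by the fair lottery, and let every stopper receive $-1$ if nobody stops. Take $f^i=0$ and the constant rewards $\psi^i_{\{j\}}=R_{ij}$, where
\[
R=\begin{pmatrix}0&-50&1&1\\1&0&-1&-1\\-1&400&0&-15\\-1&400&-15&0\end{pmatrix}.
\]
Since $(65,7,4,4)R=(-1,-50,-2,-2)$, Lemma~\ref{lem:nec} applies with $D=\emptyset$. It remains to exclude a sure solution $z$.

For $\{i,j,k,l\}=\mcN$ we have $12c_{ij}=\phi(z_k,z_l)$, where $\phi(s,t):=6-4s-4t+3st\in[1,6]$. Hence $12G_3=g(z_4)$ and $12G_4=g(z_3)$, with
\[
g(y):=z_1\phi(z_2,y)-400z_2\phi(z_1,y)+15y\phi(z_1,z_2).
\]
This function is strictly increasing, so \eqref{eq:sure} forces $z_3=z_4=:y$. Then
\[
12G_1=50z_2\phi(y,y)-2y\phi(z_2,y),\qquad12G_2=2y\phi(z_1,y)-z_1\phi(y,y).
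\]
Suppose that $y=0$. If $z_2>0$, then $G_1>0$, so $z_1=1$ and $G_2<0$. If $z_2=0$, then $z_1=1$ and $g(0)>0$. Both contradict \eqref{eq:sure}.

So $y>0$, and $g(y)\ge0$ gives $z_2\le0.24$. Therefore $G_2\le0$, which excludes $y=1$, and thus $z_1=1$. Now $G_1\ge0$ gives $z_2>0$, so $G_2=0$. This means $\phi(y,y)=2y(2-y)$, that is, $y=(6-\sqrt6)/5\in(0.710,0.711)$. The inequality $G_1\ge0$ becomes $50z_2(2-y)\ge\phi(z_2,y)$, and so
\[
g(y)\le-7\phi(z_2,y)+15y(2-z_2)=58y-42+z_2(28-36y)<-0.76+0.59<0.
\]
This contradicts $y>0$.
\end{exa}

\end{document}
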